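\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\lex}{\mathrm{lex}}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Fail}{Fail}

\title{Stationary Policies Force Lexicographic Rewards:\\A Converse to the Fundamental Theorem of MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Axiomatic accounts of the reward hypothesis assume that preferences are rational, derive rewards, and conclude that stationary optimal policies exist. We prove a converse. Consider any rule that selects optimal laws of infinite trajectories among those achievable in a countable Markov Decision Process (MDP). Suppose that some stationary policy is always optimal from every state, and that a policy is optimal for a random initial state exactly when it is optimal from each possible one. We show that these two properties hold if and only if the rule lexicographically maximizes a well-ordered list of Markov returns, with monotone triangular discounting and a transversality condition. No preference relation, continuity, or measurability is assumed. The first priority is always a scalar Markov reward, which can be read as a probability of failure. For preferences that are robust to small noise, stationarity alone forces the same structure, up to coarsening; without robustness it does not. As applications, we determine all bounded Borel payoffs that admit stationary optimal policies in every countable MDP with finite action sets, and we show that the only rules with both properties that depend on the law of the discounted return are lexicographic orders of its signed moments.
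\end{abstract}

\section{Introduction}\label{sec:intro}

Why should a goal be expressed through rewards? The axiomatic answer begins with a preference over lotteries of trajectories. If the preference obeys the von Neumann--Morgenstern axioms and is unaffected by past events, then a scalar reward and a discount represent it \citep{pitis2019,shakerinava2022,bowling2023}. \citet{shakerinava2025} remove the continuity axiom and arrive at lexicographic MDPs (LMDPs), whose rewards are vectors and whose discounts are triangular matrices. They also prove that finite, strictly discounted LMDPs obey the fundamental theorem of MDPs: a greedy stationary policy is optimal from all states at once.

These results leave open how far one can go. Continuity was dispensable, and other axioms might be too. Someone interested in risk, constraints, or several objectives may reject the axioms from the start, and still want a policy that depends only on the current state. Lexicographic rewards could be one of many families of goals that allow this.

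We show that they are the only one, in a precise sense. We take two familiar properties of optimal policies as the only axioms and derive everything else: a complete and transitive preference, its linearity, a well-ordering of priorities, the reward recursion, the bound $\gamma\le1$, and the value of infinite trajectories. The resulting class is larger than that of \citet{shakerinava2025}. It allows infinitely many priorities and undiscounted ones, and we identify exactly which of these are admissible.

\subsection{Outline and Summary of Results}

After discussing earlier work (Section~\ref{sec:related}) and fixing notation (Section~\ref{sec:background}), we define lexicographic Markov utilities in Section~\ref{sec:utilities}. There we prove the fundamental theorem for them (Theorem~\ref{thm:fund}) and show that their finite levels are expectations of ordinary returns (Theorem~\ref{thm:finite}). Section~\ref{sec:converse} contains the main result, that they are the only criteria with the two properties (Theorem~\ref{thm:main}). Section~\ref{sec:weak} treats preferences for which only stationarity is assumed (Theorem~\ref{thm:weak}), and classifies real-valued objectives and Borel payoffs (Corollary~\ref{cor:scalar}). Section~\ref{sec:moments} lists the criteria that depend on the return distribution (Theorem~\ref{thm:moments}). Sections~\ref{sec:limitations} and~\ref{sec:conclusion} give limitations and conclusions.

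\section{Related Works}\label{sec:related}

\paragraph{Expected Utility without Continuity.}
Lexicographic expected utility is due to \citet{hausner1954}. \citet{russell2020} shows that a countable form of independence gives a representation by transfinite sequences of bounded utilities. Step~1 of our Proposition~\ref{prop:core} is a version of his theorem, which we reprove in the form we need. Deriving ordering and independence from consistent behavior in decision trees is the idea of \citet{hammond1988}, and the opening of the proof of Theorem~\ref{thm:main} follows it in spirit. Neither work concerns rewards or stationary policies.

\paragraph{The Reward Hypothesis.}
\citet{pitis2019}, \citet{shakerinava2022} and \citet{bowling2023} assume all four von Neumann--Morgenstern axioms. Infinite horizons enter through further postulates, such as Pitis's horizon continuity or the eventual dominance of Bowling et al. The triangular recursion, and the method of solving it one priority at a time, are taken from \citet{shakerinava2025}; for earlier lexicographic algorithms see \citet{gabor1998} and \citet{skalse2022}. In our results the rationality axioms and the behavior at infinity are conclusions.

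\paragraph{Objectives with Simple Optimal Policies.}
Stationary optimal policies exist for discounted rewards \citep{blackwell1965} and for total costs \citep{strauch1966}. Our transversality condition is a lexicographic relative of the equalizing condition of \citet{dubins1965} and of the convergent utilities of \citet{kreps1977}. Over a finite horizon, \citet{carr2024} show that a weak form of independence suffices for optimal policies, and \citet{pires2025} give necessary and sufficient monotonicity conditions for distributional dynamic programming. Neither derives a reward. The two closest converses both assume continuity. \citet{marthe2023} prove that the Wasserstein-continuous functionals of an undiscounted finite-horizon return that dynamic programming can optimize are the linear and exponential utilities. \citet{kozachinskiy2021} proves that a continuous payoff whose expectation has positional optimal policies in all finite MDPs is multi-discounted. We borrow from him and from \citet{gimbert2005} the device of leading several prefixes into one decision state.

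\paragraph{Moments of the Return.}
\citet{jaquette1973} introduced the lexicographic order of the moments of the discounted return, with alternating signs, and proved that it has stationary optimal policies. \citet{rowland2019} show that finite Bellman-closed families of expectations span the same space as initial sets of moments. That result concerns policy evaluation and assumes linear statistics. Theorem~\ref{thm:moments} concerns control and arbitrary criteria.

\section{Background}\label{sec:background}

\subsection{Lotteries and MDPs}

Let $\calE$ be a nonempty set of events. A \emph{lottery} is a Borel probability measure on $\calE_0^{\omega}$ for some countable discrete $\calE_0\subseteq\calE$, and $\Delta$ is the set of lotteries. A function on $\calE^\omega$ is called Borel if it is Borel on each $\calE_0^\omega$. We write $\delta_\tau$ for the point mass at $\tau$ and $[p,q]$ for the segment of mixtures of $p$ and $q$. The $t$-th event is $e_t$, and $H_n=e_1\cdots e_n$.

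For a finite word $h$, the lottery $h\cdot p$ emits $h$ and then follows $p$. We write $p(h)$ for the probability of the prefix $h$. When it is positive, $p_h$ is the conditional law of the events after $h$. Thus
\begin{equation}\label{eq:split}
p=\sum_{|h|=n}p(h)\;h\cdot p_h .
\end{equation}

An \emph{MDP} has a countable state set $\calS$, finite nonempty action sets $\calA(s)$, and countably supported distributions $P(s',e\mid s,a)$ of the next state and event. Policies may randomize and may depend on the whole history, including the initial state. A policy is \emph{stationary} if it depends only on the current state. A policy $\pi$ and an initial distribution $\mu$ induce a lottery $L(\pi,\mu)$; for an initial state we write $L(\pi,s)$. The set $\calK$ of all $L(\pi,\mu)$, as $\pi$ varies, is an \emph{achievable set}.

Every lottery $p$ is generated by an uncontrolled chain whose states are the words with $p(h)>0$. Hence for any $p_1,\dots,p_k$ we can build a state whose $j$-th action starts a chain generating $p_j$. We call it a \emph{menu}. Its achievable set is the convex hull of the $p_j$.

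\subsection{Lexicographic Preferences}

For a relation $\succsim$ on $\Delta$, we write $\succ$ and $\approx$ for its strict and symmetric parts. It satisfies \emph{Independence} if, for all $p,q,m\in\Delta$ and $\alpha\in(0,1]$,
\[
p\succsim q\iff \alpha p+(1-\alpha)m\succsim\alpha q+(1-\alpha)m .
\]
It satisfies \emph{Memorylessness} if, for each event $e$, either $e\cdot p\succsim e\cdot q\Leftrightarrow p\succsim q$ for all $p,q$, or all the lotteries $e\cdot p$ are indifferent. The LMDPs of \citet{shakerinava2025} represent complete, transitive relations of this kind on finite sequences by vectors satisfying
\begin{equation}\label{eq:lmdp}
f(e\cdot\tau)=r(e)+\Gamma(e)f(\tau),
\end{equation}
where $\Gamma(e)$ is zero or lower triangular with positive diagonal.

We allow any ordinal $d$ as a dimension and number the \emph{levels} $i<d$ from $0$. For $x,y\in\R^d$, $x>_\lex y$ means that $x\neq y$ and $x_i>y_i$ at the least $i$ where they differ. The restriction of $x$ to the levels before $i$ is $x_{<i}$.

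\section{Lexicographic Markov Utilities}\label{sec:utilities}

Let $u=(u_i)_{i<d}$ be a family of bounded affine functions $\Delta\to\R$. Put
\[
W_i(y)=\sup\{u_i(q):u_{<i}(q)=y\},\qquad g_i(p)=W_i(u_{<i}(p))-u_i(p).
\]
The \emph{slack} $g_i(p)$ is the most that could be gained at level $i$ without changing any higher priority.

\begin{definition}\label{def:markov}
The family $u$ is a (lexicographic) \emph{Markov utility} if the following hold for all $i<d$, $e\in\calE$ and $p,q\in\Delta$.
\begin{itemize}
\item[(U1)] \emph{Recursion.} There are discounts $\gamma_i(e)\in[0,1]$ and affine maps $r_i(e,\cdot)$, independent of $p$, with
\[
u_i(e\cdot p)=r_i\big(e,u_{<i}(p)\big)+\gamma_i(e)\,u_i(p).
\]
\item[(U2)] \emph{Monotonicity.} If $u(p)\ge_\lex u(q)$, then $u(e\cdot p)\ge_\lex u(e\cdot q)$.
\item[(U3)] \emph{Transversality.} $\E_p\big[\gamma_i(H_n)\,g_i(p_{H_n})\big]\to0$ as $n\to\infty$, where $\gamma_i(H_n)=\prod_{t\le n}\gamma_i(e_t)$.
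\end{itemize}
It is \emph{irredundant} if no $u_i$ is a function of $u_{<i}$. In particular $u_0$ is then nonconstant, unless $d=0$.
\end{definition}

Condition (U1) is the triangular recursion \eqref{eq:lmdp} written row by row. Condition (U2) is automatic for an event whose discounts are all positive, and for a terminal event, where $u(e\cdot p)$ does not depend on $p$. Condition (U3) is automatic at a level with $\sup_e\gamma_i(e)<1$. In general, iterating (U1) shows that (U3) is equivalent to
\begin{equation}\label{eq:sum}
u_i(p)=\lim_{n\to\infty}\E_p\Big[\sum_{t=1}^n\gamma_i(H_{t-1})\,r_i\big(e_t,u_{<i}(p_{H_t})\big)+\gamma_i(H_n)\,W_i\big(u_{<i}(p_{H_n})\big)\Big].
\end{equation}
So each level is a sum of discounted rewards, closed off by the best terminal value that the higher priorities allow.

\begin{example}[Discounted LMDPs]
Let $d$ be finite, and let $r,\Gamma$ in \eqref{eq:lmdp} be bounded, with all diagonal entries at most some $\bar\gamma<1$. Then $u(p)=\E_p\sum_{t\ge1}\Gamma(e_1)\cdots\Gamma(e_{t-1})r(e_t)$ is a Markov utility.
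\end{example}

\begin{example}[Failure probabilities]\label{ex:fail}
Let $c,\gamma:\calE\to[0,1]$ satisfy $c+\gamma\le1$. Imagine that after event $e$ the task fails with probability $c(e)$, continues with probability $\gamma(e)$, and otherwise ends safely. The probability of failure is
\[
\Fail_{c,\gamma}(p)=\E_p\sum_{t\ge1}\gamma(H_{t-1})\,c(e_t)\in[0,1].
\]
Then $u_0=-\Fail_{c,\gamma}$ is a Markov utility with $d=1$. Indeed $g_0\le\Fail_{c,\gamma}$, so the expectation in (U3) is at most a tail of this convergent series.

The two-dimensional ``Safety First'' utility of \citet{shakerinava2025} has a first level of this form. It is therefore a Markov utility when its second level has bounded rewards and discounts bounded away from $1$. Its first level is undiscounted, so their fundamental theorem does not cover it.
\end{example}

\begin{example}[The order of priorities matters]
Let $\calE=\{a,b\}$ and let $N$ count the occurrences of $a$. On its own, $p\mapsto p(N=\infty)$ violates (U3) at the trajectory $bbb\cdots$. It becomes admissible as a second priority below $u_0(p)=\E_p[2^{-N}]-1$, which is minus a failure probability. Every $q$ satisfies $q(N=\infty)\le-u_0(q)$, so $g_1(p)\le p(0<N<\infty)$. The expectation in (U3) is thus at most the probability that there is a last $a$ and it occurs after time $n$, which tends to $0$.
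\end{example}

We first extend the fundamental theorem to this class.

\begin{theorem}[Fundamental Theorem for Markov Utilities]\label{thm:fund}
Let $u$ be a Markov utility. In every MDP, the lexicographic maximum $V(s)$ of $u(L(\pi,s))$ over all policies exists. Define
\begin{equation}\label{eq:Q}
Q_i(s,a)=\sum_{s',e}P(s',e\mid s,a)\big[r_i(e,V_{<i}(s'))+\gamma_i(e)V_i(s')\big].
\end{equation}
Then $V(s)$ is the lexicographic maximum of $Q(s,a)$ over $a\in\calA(s)$. Every policy that uses only maximizing actions is optimal from every state. A stationary policy that is optimal from every state uses only such actions.
\end{theorem}

See Appendix~\ref{apx:fund} for the proof. Definition~\ref{def:markov} does not ask $u_i$ to be an expectation, and bounded affine functions need not be: the total mass of the atoms of $p$ is an example. Transversality excludes such functions at all finite levels.

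\begin{theorem}[Finite Levels Are Expected Returns]\label{thm:finite}
Let $u$ be a Markov utility.
\begin{itemize}
\item[(a)] If $u_0$ is nonconstant, then up to a positive affine transformation it equals $-\Fail_{c,\gamma}$ for some $c,\gamma$ as in Example~\ref{ex:fail}.
\item[(b)] For each finite $i<d$, the function $f_i(\tau)=u_i(\delta_\tau)$ is Borel and $u_i(p)=\int f_i\,dp$ for all $p$.
\end{itemize}
\end{theorem}

See Appendix~\ref{apx:finite} for the proof. For finite $d$, a Markov utility is therefore the expectation of a bounded Borel vector $f$ satisfying the recursion \eqref{eq:lmdp}, with $\Gamma(e)$ lower triangular and its diagonal in $[0,1]$.

\section{A Converse to the Fundamental Theorem}\label{sec:converse}

To state a converse we need a notion of optimality that presupposes neither rewards nor preferences.

\begin{definition}
A \emph{criterion} assigns to each achievable set $\calK$ a subset $\Opt(\calK)\subseteq\calK$. A policy $\pi$ is \emph{optimal for $\mu$} if $L(\pi,\mu)\in\Opt(\calK)$, where $\calK$ is the set achievable from $\mu$.
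\end{definition}

The only restriction is that a policy is judged by its law of events and by the laws of the alternatives. Risk measures, constrained optimization, Pareto efficiency, minimax regret over a family of utilities, and winning pairwise contests all define criteria. We consider two properties that a criterion may have.

\begin{axiom}[Stationarity]\label{ax:stat}
Every MDP has a stationary policy, possibly randomized, that is optimal from every state.
\end{axiom}

\begin{axiom}[Statewise Optimality]\label{ax:state}
In every MDP, a policy is optimal for $\mu$ if and only if it is optimal from every state $s$ with $\mu(s)>0$.
\end{axiom}

Together they say that an MDP can be solved without knowing where it starts, and that the solution needs no memory.

\begin{theorem}[Converse Theorem]\label{thm:main}
A criterion satisfies Stationarity and Statewise Optimality if and only if there is a Markov utility $u$ such that, for every achievable set $\calK$,
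\[
\Opt(\calK)=\{p\in\calK: u(p)\ge_\lex u(q)\text{ for all }q\in\calK\}.
\]
The utility can be chosen irredundant.
\end{theorem}

See Appendices~\ref{apx:core} and~\ref{apx:main} for the proof. An exchange argument first turns Statewise Optimality into a preference satisfying Independence, also for countable mixtures. This forces every subspace of differences of lotteries to have a top priority, given by a bounded functional. Stationarity then makes each event act triangularly on the priorities. Finally, any failure of (U3) yields a stopping problem with no optimal policy.

Theorems~\ref{thm:finite} and~\ref{thm:main} show that \emph{the scalar reward hypothesis holds up to tie-breaking}. If a criterion satisfies both axioms and does not declare everything optimal, there is one nonconstant scalar Markov return that all its optimal policies maximize, in every MDP. Moreover, that return always has the form of a safety objective.

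The proof also identifies what must be added to the axioms of \citet{shakerinava2025} over an infinite horizon. It is enough that optimal policies exist at all.

\begin{corollary}\label{cor:exist}
Let $\succsim$ be complete and transitive and satisfy Independence and Memorylessness on $\Delta$. Every achievable set has a $\succsim$-greatest element if and only if $\succsim$ is represented by a Markov utility.
\end{corollary}

\section{Stationarity without Statewise Optimality}\label{sec:weak}

Statewise Optimality excludes goals such as satisficing, where a good result from one initial state can make the behavior at another irrelevant. We now drop it. Let $\succsim$ be complete and transitive, and call a policy optimal if its law is $\succsim$-greatest in the achievable set.

\begin{axiom}[Positionality]
Every MDP has a deterministic stationary policy that is optimal for every initial distribution.
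\end{axiom}

\begin{axiom}[Robustness]
If $p\succ q$, then for every $m\in\Delta$ there is an $\varepsilon\in(0,1)$ with $(1-\varepsilon)p+\varepsilon m\not\approx(1-\varepsilon)q+\varepsilon m$.
\end{axiom}

Robustness says that no source of noise erases a strict preference at every noise level. It follows from Independence. It also holds for every real-valued objective that is continuous on segments, linear or not.

\begin{theorem}[Positional Preferences]\label{thm:weak}
If a complete and transitive relation satisfies Positionality, then there is an irredundant Markov utility $u$ such that, for all $p,q\in\Delta$:
\begin{itemize}
\item[(i)] if $u(p)>_\lex u(q)$, then $p\succsim q$;
\item[(ii)] if $u(p)=u(q)$, then there is an $m\in\Delta$ with $(1-\varepsilon)p+\varepsilon m\approx(1-\varepsilon)q+\varepsilon m$ for all $\varepsilon\in(0,1)$.
\end{itemize}
Consequently, a complete, transitive and robust relation satisfies Positionality if and only if it is a coarsening of a Markov utility $u$, meaning that $u(p)\ge_\lex u(q)$ implies $p\succsim q$.
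\end{theorem}

For continuous objectives only the first level survives, and randomized policies add nothing.

\begin{corollary}[Scalar Objectives]\label{cor:scalar}
Let $J:\Delta\to\R$ be continuous on every segment.
\begin{itemize}
\item[(a)] Every MDP has a stationary, possibly randomized, policy that maximizes $J$ for every initial distribution if and only if $J$ is a nonincreasing function of some $\Fail_{c,\gamma}$.
\item[(b)] Let $f:\calE^\omega\to\R$ be bounded and Borel. Every MDP has a stationary policy that maximizes the expectation of $f$ from every state if and only if
\[
f(e_1e_2\cdots)=a-b\sum_{t\ge1}\gamma(e_1)\cdots\gamma(e_{t-1})\,c(e_t)
\]
for some $a\in\R$, $b\ge0$ and $c,\gamma\ge0$ with $c+\gamma\le1$.
\item[(c)] If $\calE$ is finite and $J$ is weakly continuous, then Positionality for finite MDPs already implies that $J$ is a nondecreasing function of $\E_p\sum_t\gamma(H_{t-1})r(e_t)$, for some $r:\calE\to\R$ and $\gamma:\calE\to[0,1)$.
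\end{itemize}
\end{corollary}

See Appendices~\ref{apx:weak} and~\ref{apx:scalar} for the proofs. Part (b) is a converse to the theorems of Blackwell and Strauch, with no continuity assumption on $f$. Part (c) extends the theorem of \citet{kozachinskiy2021} to nonlinear objectives.

Robustness cannot be removed from the last statement of Theorem~\ref{thm:weak}. The obstruction is a failure of cancellation, of the kind known for qualitative probabilities \citep{kraft1959} and ordered monoids \citep{evans2001}.

\begin{example}[A positional preference with no lexicographic utility]\label{ex:prism}
Let $\calE=\mathbb{Z}_3\times\{0,1\}$. The preference looks only at the law of the first event, which we also denote by $p$. Let $M(p)\in\R^5$ list its two marginals. Put $t(p)=p(j,0)$ if the $\mathbb{Z}_3$-marginal has support exactly $\{j,j+1\}$, and $t(p)=0$ if its support has one or three elements. Order lotteries lexicographically by $(M(p),t(p))$.

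This order is weakly preserved by countable mixtures. Let $p_n\succsim q_n$ have positive weights. If $M(p_n)\ne M(q_n)$ for some $n$, then $M$ ranks the mixtures correctly. Otherwise only the case where the mixtures have $\mathbb{Z}_3$-support $\{j,j+1\}$ needs checking. Each pair then either has that same support, so that $p_n(j,0)\ge q_n(j,0)$, or has a one-point support, so that equal marginals force $p_n=q_n$. Hence choosing at each state an action with the best first-event law is optimal for every $\mu$, and Positionality holds.

Now let $p_j$ be uniform on $\{(j,0),(j+1,1)\}$ and $q_j$ uniform on $\{(j,1),(j+1,0)\}$. Then $p_j\succ q_j$ for all three $j$, while $\sum_jp_j=\sum_jq_j$. No affine $u$ can have $u(p_j)>_\lex u(q_j)$ for all $j$.
\end{example}

\section{Criteria Based on the Return Distribution}\label{sec:moments}

Distributional and risk-sensitive reinforcement learning start from given rewards and ask which features of the law of the return can be optimized. Let $\calE=(0,1)$, fix $\beta\in(0,1)$, and put $G=\sum_{t\ge1}\beta^{t-1}e_t$. Call a criterion \emph{return-based} if any two members of an achievable set that give $G$ the same law are both optimal or both not optimal.

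\begin{theorem}[Only Moments]\label{thm:moments}
A return-based criterion satisfies Stationarity and Statewise Optimality if and only if it lexicographically maximizes
\[
\big(\sigma_1\E[G],\ \sigma_2\E[G^2],\ \sigma_3\E[G^3],\ \dots\big)
\]
for a fixed sequence of signs $\sigma_k\in\{-1,+1\}$, which may be empty, finite or infinite.
\end{theorem}

See Appendix~\ref{apx:moments} for the proof. Up to signs and truncation, Jaquette's criterion is thus the only one. Under the two axioms, an attitude to risk can only break ties in the mean. The infinite list also shows that $d$ cannot be assumed finite, even for a natural preference that is complete and transitive and satisfies Independence and Memorylessness.

\section{Limitations and Future Work}\label{sec:limitations}

Apart from Corollary~\ref{cor:scalar}(c), our converses use countably infinite MDPs. This cannot be avoided: expected average reward satisfies both axioms on finite MDPs but violates (U3). We do not classify the discontinuous criteria that work on finite MDPs only. Countable initial distributions also force each level to be bounded, which excludes, for example, expected time to reach a goal.

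For preferences that are not robust, Theorem~\ref{thm:weak} determines the ranking only up to distinctions that arbitrarily small noise erases. These may be all the distinctions, as happens for worst-case objectives. Example~\ref{ex:prism} shows that they can be nonlinear, and we leave their description open. Finally, the general representation uses the axiom of choice, and we do not claim that levels $i\ge\omega$ are integrals.

\section{Conclusion}\label{sec:conclusion}

Lexicographic rewards were known to preserve the basic properties of optimal policies. We have shown that two of those properties characterize them, once infinite lists and undiscounted levels are admitted under a transversality condition. A goal outside this class must, in some MDP, lack a stationary policy that is optimal from all states, or judge a random start differently from its individual states.

\appendix
\section{Proofs}

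We use three elementary facts throughout.
\begin{itemize}
\item A bounded affine function on $\Delta$ respects countable mixtures, because the weight of the tail tends to $0$.
\item The slack is concave under countable mixtures: $g_i(\sum\alpha_np_n)\ge\sum\alpha_ng_i(p_n)$. To see this, mix near-maximizers for the individual $p_n$.
\item (\emph{Averaging.}) Let $x_n\le_\lex y_n$ be coordinatewise bounded sequences in $\R^d$, and let $\alpha_n>0$ sum to $1$. Then $\sum\alpha_nx_n\le_\lex\sum\alpha_ny_n$, with equality only if $x_n=y_n$ for all $n$. To see this, look at the least level where some pair differs.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:fund}}\label{apx:fund}

By transfinite induction on $i\le d$ we construct vectors $V_{<i}(s)$, each extending the earlier ones, and decreasing nonempty sets $\calA_i(s)$ such that:
\begin{itemize}
\item[(a)] $u_{<i}(L(\pi,s))\le_\lex V_{<i}(s)$ for all $\pi$ and $s$;
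\item[(b)] equality holds if $\pi$ uses only actions from the sets $\calA_i$;
\item[(c)] $\calA_i(s)=\{a\in\calA(s):Q_{<i}(s,a)=V_{<i}(s)\}$, with $Q$ given by \eqref{eq:Q}.
\end{itemize}
Start with $\calA_0=\calA$. At a limit ordinal take intersections. They are nonempty because $\calA(s)$ is finite, and (a)--(c) are inherited.

Suppose (a)--(c) hold at $i$. Fix a policy that uses only $\calA_i$, and let $v(s)$ be its law from $s$. By (b) and (U1), $Q_{<i}(s,a)$ is the value of taking $a$ and then following that policy. So by (a),
\begin{equation}\label{eq:QV}
Q_{<i}(s,a)=\sum_{s',e}P(s',e\mid s,a)\,u_{<i}(e\cdot v(s'))\le_\lex V_{<i}(s).
\end{equation}
If $i<d$, let $V_i(s)$ be the supremum of $u_i(L(\pi,s))$ over \emph{all} policies with $u_{<i}(L(\pi,s))=V_{<i}(s)$. We claim that
\begin{equation}\label{eq:bellman}
V_i(s)=\max_{a\in\calA_i(s)}Q_i(s,a).
\end{equation}
For ``$\ge$'', take $a\in\calA_i(s)$ and continue from each $s'$ with a policy within $\varepsilon$ of the supremum $V_i(s')$.

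For ``$\le$'', let $u_{<i}(L(\pi,s))=V_{<i}(s)$. Consider a first step $(a,e,s')$ of positive probability, with continuation law $q$. By (a) there are two cases. If $u_{<i}(q)=V_{<i}(s')$, then (U1) gives $u_{<i}(e\cdot q)=u_{<i}(e\cdot v(s'))$. If $u_{<i}(q)<_\lex V_{<i}(s')$, then (U2) gives $u(e\cdot q)\le_\lex u(e\cdot v(s'))$. In both cases $u_{<i}(e\cdot q)\le_\lex u_{<i}(e\cdot v(s'))$. The left sides average to $V_{<i}(s)$. By \eqref{eq:QV} and averaging, all these inequalities are equalities, and every first action lies in $\calA_i(s)$. It follows that
\[
u_i(e\cdot q)\le r_i(e,V_{<i}(s'))+\gamma_i(e)V_i(s').
\]
In the first case this holds because $u_i(q)\le V_i(s')$. In the second it holds because $u_i(e\cdot q)\le u_i(e\cdot v(s'))$ and $u_i(v(s'))\le V_i(s')$. Taking expectations proves \eqref{eq:bellman}.

Let $\calA_{i+1}(s)$ be the set of maximizers in \eqref{eq:bellman}. Then (a) and (c) hold at $i+1$. For (b), let $\pi$ use only $\calA_{i+1}$ and put $p=L(\pi,s)$. Let $s_n$ be the state at time $n$, and let $q_n$ be the law of the later events given the full history up to that time. We have $u_{<i}(q_n)=V_{<i}(s_n)$, so the gap $D_n=V_i(s_n)-u_i(q_n)$ lies in $[0,g_i(q_n)]$. By (U1) and \eqref{eq:bellman}, $D_n$ is the conditional expectation of $\gamma_i(e_{n+1})D_{n+1}$. Since $p_{H_n}$ is the average of $q_n$ given $H_n$, concavity of the slack and (U3) give
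\[
0\le D_0=\E[\gamma_i(H_n)D_n]\le\E[\gamma_i(H_n)g_i(q_n)]\le\E_p[\gamma_i(H_n)g_i(p_{H_n})]\to0.
\]
This completes the induction.

At $i=d$, (a)--(c) and \eqref{eq:QV} give all assertions but the last. If a stationary $\pi$ is optimal from every state, then $V(s)=\sum_a\pi(a\mid s)Q(s,a)$ by (U1). By averaging, $\pi$ uses only $\calA_d$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}\label{apx:finite}

(a) Normalize so that $\sup u_0=0$ and $\inf u_0=-1$. Here $r_0(e)$ is a number. Taking the supremum and infimum over $p$ in (U1) gives $r_0(e)\le0$ and $r_0(e)-\gamma_0(e)\ge-1$. Put $c=-r_0$ and $\gamma=\gamma_0$. As $W_0=0$, equation \eqref{eq:sum} reads $u_0=-\Fail_{c,\gamma}$.

(b) Assume the claim for the levels before $i$. Let $B=\sup|u_i|$ and $Y=u_{<i}(\Delta)\subseteq\R^i$. For $y\in Y$, let $\overline W(y)$ be the largest $z$ such that $(y,z)$ lies in the closure of $u_{\le i}(\Delta)$. This function is bounded and upper semicontinuous. For $\tau=e_1e_2\cdots$, write $\tau=h_n\cdot\tau_n$ with $|h_n|=n$, and put
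\[
b_n(\tau)=\gamma_i(h_n)\big[\overline W(f_{<i}(\tau_n))-f_i(\tau_n)\big]\ge0 .
\]

\emph{Step 1: $b_n(\tau)\to0$ for every $\tau$.}
Choose $m\in\Delta$ with $u_{<i}(m)$ in the relative interior of the convex set $Y$, and let
\[
q=\tfrac12\delta_\tau+\sum_{n\ge0}2^{-n-2}\,h_n\cdot m .
\]
Then $q(h_n)\downarrow q(\{\tau\})\ge\frac12$. As a measure, $q_{h_n}$ dominates both $\frac{q(\{\tau\})}{q(h_n)}\delta_{\tau_n}$ and $2^{-n-2}m$. Combining these bounds with weights $1-\frac1n$ and $\frac1n$ gives $q_{h_n}\ge a_n\delta_{\tau_n}+c_nm$, where $a_n\to1$ and $0<c_n\to0$.

Fix $n$, and take $p'$ with $u_{\le i}(p')$ arbitrarily close to $\big(f_{<i}(\tau_n),\overline W(f_{<i}(\tau_n))\big)$. By the choice of $m$, once $p'$ is close enough there is an $m'\in\Delta$ with
\[
a_nu_{<i}(p')+c_nu_{<i}(m')=a_nf_{<i}(\tau_n)+c_nu_{<i}(m).
\]
Replacing the part $a_n\delta_{\tau_n}+c_nm$ of $q_{h_n}$ by $a_np'+c_nm'$ leaves $u_{<i}$ unchanged. Hence $\gamma_i(h_n)g_i(q_{h_n})\ge a_nb_n(\tau)-2Bc_n$. The left side tends to $0$, by (U3) for $q$ and because $q(h_n)\ge\frac12$. This proves Step~1.

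\emph{Step 2: $f_i$ is Borel.} By (U1),
\[
f_i(\tau)+b_n(\tau)=\sum_{t=1}^n\gamma_i(h_{t-1})\,r_i(e_t,f_{<i}(\tau_t))+\gamma_i(h_n)\overline W(f_{<i}(\tau_n)).
\]
The right side is Borel, and it converges pointwise to $f_i$.

\emph{Step 3: $u_i$ is the integral of $f_i$.}
Put $D(p)=u_i(p)-\int f_i\,dp$, a bounded affine function. An affine map of finitely many variables commutes with integration, so $D(e\cdot p)=\gamma_i(e)D(p)$. By \eqref{eq:split}, $Z_n=\gamma_i(H_n)D(p_{H_n})$ is a bounded martingale under $p$ with mean $D(p)$. Let $Z_\infty$ be its almost sure limit.

The mean of a bounded random vector in $\R^{i+1}$ lies in the convex hull of its range. So for each $p'$ some finitely supported $q$ has $u_{\le i}(q)=\int f_{\le i}\,dp'$, which shows $-D(p')\le g_i(p')$. Thus $-D(p)=-\E_pZ_n\le\E_p[\gamma_i(H_n)g_i(p_{H_n})]\to0$, and $D(p)\ge0$.

For the other inequality fix $n$. For $k>n$ let $p^k=(e_{n+1}\cdots e_k)\cdot p_{H_k}$, the conditional law of $\tau_n$ given $H_k$. By martingale convergence, $\int f_{\le i}\,dp^k\to f_{\le i}(\tau_n)$ almost surely. In particular $u_{<i}(p^k)\to f_{<i}(\tau_n)$, so $\limsup_ku_i(p^k)\le\overline W(f_{<i}(\tau_n))$. Since $Z_k=\gamma_i(H_n)D(p^k)$, we get $Z_\infty\le b_n(\tau)$ almost surely. Letting $n\to\infty$ gives $D(p)=\E_pZ_\infty\le0$. \qed

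\subsection{A Representation Result}\label{apx:core}

Theorems~\ref{thm:main} and~\ref{thm:weak} both rest on the following proposition.

\begin{proposition}\label{prop:core}
Let $\sqsupseteq$ be a complete and transitive relation on $\Delta$ that satisfies Independence, with strict part $\sqsupset$. Suppose that:
\begin{itemize}
\item[(A)] $p\sqsupset q$ implies $e\cdot p\sqsupseteq e\cdot q$ for every $e$;
\item[(B)] if $p_n\sqsupset q_n$ for all $n$, and $\alpha_n>0$ sum to $1$, then $\sum\alpha_np_n\sqsupseteq\sum\alpha_nq_n$;
\item[(C)] no achievable set $\calK$ contains a sequence $p_1\sqsubset p_2\sqsubset\cdots$ such that each member of $\calK$ is strictly below some $p_n$.
\end{itemize}
Then there is an irredundant Markov utility $u$ with $p\sqsupseteq q\iff u(p)\ge_\lex u(q)$.
\end{proposition}

\begin{proof}
Let $X=\{t(p-q):t>0,\ p,q\in\Delta\}$ be the vector space of signed measures of mass zero, with the total variation norm. Declare $t(p-q)\sqsupseteq0$ when $p\sqsupseteq q$. This is well defined. Indeed, if $t(p-q)=t'(p'-q')$ and $\alpha=t/(t+t')$, then $\alpha p+(1-\alpha)q'=\alpha q+(1-\alpha)p'$. Comparing this lottery with $\alpha q+(1-\alpha)q'$ shows that $p\sqsupseteq q$ if and only if $p'\sqsupseteq q'$. By Independence and transitivity, the vectors $x\sqsupseteq0$ form a convex cone. So $x\sqsupseteq y\Leftrightarrow x-y\sqsupseteq0$ defines a complete preorder on $X$ that is compatible with addition and positive scaling. Call $x$ \emph{null} if $x\sqsupseteq0\sqsupseteq x$.

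\emph{Step 1: the priorities.}
There is no sequence $0\sqsubset x_1\sqsubset x_2\sqsubset\cdots$ with $\|x_n\|\le2^{-n}$. Otherwise the Jordan decomposition gives $x_{n+1}-x_n=t_n(p_n-q_n)$ with $p_n\sqsupset q_n$ and $t_n=\|x_{n+1}-x_n\|/2$ summable. Then (B) yields $-x_1=\sum_n(x_{n+1}-x_n)\sqsupseteq0$, a contradiction.

Let $X'$ be a subspace that contains a non-null vector. We claim that some $z\in X'$ with $z\sqsupset0$ satisfies $z\sqsupseteq x$ for all $x$ in the unit ball of $X'$. If not, then for any $x_n\sqsupset0$ in $X'$ there is an $x$ in that ball with $x\sqsupset2^{n+1}x_n$. Setting $x_{n+1}=2^{-n-1}x$ produces a forbidden sequence.

Define $\varphi(x)=\inf\{t:tz\sqsupseteq x\}$ on $X'$. Then $|\varphi(x)|\le\|x\|$ and $\varphi(z)=1$. The number $\varphi(x)$ is characterized by the property that $sz\sqsubset x\sqsubset tz$ whenever $s<\varphi(x)<t$. Such inequalities can be added, scaled and negated, so $\varphi$ is linear. Also $\varphi(x)>0$ implies $x\sqsupset0$, and $\varphi(x)<0$ implies $x\sqsubset0$.

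Put $X_0=X$. As long as $X_i$ contains a non-null vector, let $\varphi_i$ be such a functional on $X_i$ and put $X_{i+1}=\ker\varphi_i$. At limit ordinals take intersections. The subspaces strictly decrease, so the process stops at some ordinal $d$, and $X_d$ is the set of null vectors. Extend each $\varphi_i$ to a bounded functional on $X$ by the Hahn--Banach theorem. Then $X_i=\{x:\varphi_j(x)=0\text{ for all }j<i\}$. Fix $p_0\in\Delta$ and set $u_i(p)=\varphi_i(p-p_0)$. These functions are bounded and affine, they represent $\sqsupseteq$ lexicographically, and none is a function of the earlier ones.

\emph{Step 2: recursion and monotonicity.}
Fix $e$. The map $x\mapsto e\cdot x$ is a linear isometry of $X$ into itself. We show by induction that $e\cdot X_i\subseteq X_i$ for all $i\le d$. This is clear for $i=0$ and passes to limits.

Assume it for some $i<d$, and put $\psi(x)=\varphi_i(e\cdot x)$ on $X_i$. If $x\in X_i$ and $\varphi_i(x)>0$, then $x\sqsupset0$, so $e\cdot x\sqsupseteq0$ by (A), so $\psi(x)\ge0$. Take $z\in X_i$ with $\varphi_i(z)=1$. For $y\in X_{i+1}$ we get $\psi(z+ty)\ge0$ for all real $t$, hence $\psi(y)=0$. Therefore $e\cdot X_{i+1}\subseteq X_{i+1}$, and
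\begin{equation}\label{eq:eigen}
\varphi_i(e\cdot x)=\gamma_i(e)\,\varphi_i(x)\quad\text{for }x\in X_i,\qquad\text{where }\gamma_i(e)=\psi(z)\ge0 .
\end{equation}
Since $x\mapsto e\cdot x$ maps the unit ball of $X_i$ into itself, comparing norms on $X_i$ gives $\gamma_i(e)\le1$.

By \eqref{eq:eigen}, the affine function $u_i(e\cdot p)-\gamma_i(e)u_i(p)$ depends only on $u_{<i}(p)$. It is therefore an affine function of $u_{<i}(p)$, which is (U1). Condition (U2) follows from (A) for strict preferences and from $e\cdot X_d\subseteq X_d$ for ties.

\emph{Step 3: transversality.}
Suppose (U3) fails for $i$ and $p$. The variables $\gamma_i(H_n)g_i(p_{H_n})$ are nonnegative and uniformly bounded. By the reverse Fatou lemma there is an $\eta>0$ such that the set
\[
F=\{\gamma_i(H_n)g_i(p_{H_n})>\eta\text{ for infinitely many }n\}
\]
has $p(F)>0$. Call a word $h$ \emph{open} if $p(h)>0$ and $\gamma_i(h)g_i(p_h)>\eta$. For each open $h$, mixing $p_h$ with a near-maximizer in the definition of the slack gives a lottery $q_h$ with
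\[
q_h-p_h\in X_i,\qquad\gamma_i(h)\,\varphi_i(q_h-p_h)=\eta\,(1-2^{-|h|})\,p(F\mid h).
\]
Take the chain that generates $p$, started at the empty word. At each open $h$ add an action \emph{stop}, which starts a chain generating $q_h$. This is an MDP.

For a policy, let $\theta(h)$ be the probability that, when shown the events $h$, it stops exactly at $h$. Then $\sum_n\theta(H_n)\le1$ along every trajectory. If stopping started $p_h$ in place of $q_h$, the law of events would be $p$. So the actual law is
\[
p'=p+\sum_{h\text{ open}}\theta(h)\,p(h)\;h\cdot(q_h-p_h).
\]
The series converges in norm, as $\sum_h\theta(h)p(h)\le1$. All its terms lie in $X_i$ and every $\varphi_j$ is bounded. Thus $u_{<i}(p')=u_{<i}(p)$, and by \eqref{eq:eigen},
\[
u_i(p')-u_i(p)=\eta\int_F\sum_{n\ge0}\theta(H_n)(1-2^{-n})\,dp<\eta\,p(F).
\]
The inequality is strict because the integrand is everywhere less than $1$. On the other hand, stopping at the first open word of length at least $n$ gains at least $(1-2^{-n})\eta\,p(F)$. A sequence of policies whose gains strictly increase to $\eta\,p(F)$ now contradicts (C).
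\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:exist}}\label{apx:main}

($\Leftarrow$) Stationarity follows from Theorem~\ref{thm:fund}. Since $u(L(\pi,\mu))=\sum_s\mu(s)u(L(\pi,s))$, averaging shows that the optimal value for $\mu$ is $\sum_s\mu(s)V(s)$, and that $\pi$ attains it exactly when it is optimal from each state with $\mu(s)>0$.

($\Rightarrow$) Let $\calK_n$ be finitely or countably many achievable sets, and let $\alpha_n>0$ sum to $1$. Take the disjoint union of the MDPs and mix their initial distributions. A policy can be chosen separately on each component, so the achievable set is $\sum\alpha_n\calK_n$. Applying Statewise Optimality to the union and to each component gives, for \emph{every} choice of $p_n\in\calK_n$,
\begin{equation}\label{eq:star}
\sum\alpha_np_n\in\Opt\Big(\sum\alpha_n\calK_n\Big)\iff p_n\in\Opt(\calK_n)\text{ for all }n.
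\end{equation}
By the two axioms, $\Opt(\calK)$ is never empty. Define $p\succsim q$ to mean $p\in\Opt([p,q])$. We record two consequences of \eqref{eq:star}.

First, if $\calK$ is the convex hull of $p_1,\dots,p_k$, then some $p_j$ is in $\Opt(\calK)$. To see this, write an optimal point as a mixture of some of the $p_j$ with positive weights, and take all $\calK_n=\calK$. In particular $\succsim$ is complete.

Second, there is an exchange property:
\begin{equation}\label{eq:exchange}
p\in\Opt(\calK),\quad q\in\calK,\quad q\succsim p\qquad\Longrightarrow\qquad q\in\Opt(\calK),\quad p\succsim q .
\end{equation}
Indeed, by \eqref{eq:star} the point $\frac12p+\frac12q$ is optimal in $\frac12\calK+\frac12[p,q]$. Now read the same point with $q$ taken from $\calK$ and $p$ from $[p,q]$, and apply \eqref{eq:star} in the other direction.

By completeness and \eqref{eq:exchange}, $\Opt(\calK)$ is exactly the set of $\succsim$-greatest elements of $\calK$. If $p\succsim q\succsim m$, then one of the three is optimal in their convex hull. By \eqref{eq:exchange} so is $p$, and hence $p\succsim m$. So $\succsim$ is transitive. Independence is \eqref{eq:star} for the sets $[p,q]$ and $\{m\}$.

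It remains to check the hypotheses of Proposition~\ref{prop:core}. For (A), let $p\succ q$. Take a menu offering $p$ and $q$, and add a state that emits $e$ and moves to the menu. A stationary policy that is optimal from the menu must choose $p$ with probability one, by Independence. If it is also optimal from the added state, then $e\cdot p\succsim e\cdot q$. Condition (B) is \eqref{eq:star} for the sets $[p_n,q_n]$. Condition (C) holds because every achievable set has a greatest element. This proves the theorem.

For Corollary~\ref{cor:exist}, sufficiency follows from the theorem. For necessity, Memorylessness gives (A) and the existence of greatest elements gives (C). For (B), take a greatest element $\sum\alpha_nm_n$ of $\sum\alpha_n[p_n,q_n]$, with $m_n\in[p_n,q_n]$. If some $m_n\ne p_n$, replacing it by $p_n$ is a strict improvement by Independence. So $\sum\alpha_np_n$ is greatest. \qed

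\subsection{Proof of Theorem~\ref{thm:weak}}\label{apx:weak}

A \emph{context} is a map $C[p]=\alpha\,h\cdot p+(1-\alpha)m$, where $\alpha\in(0,1]$, $h$ is a possibly empty word, and $m\in\Delta$. Contexts include the identity and are closed under composition.

We can \emph{attach} $C$ to an initial distribution $\mu$ of an MDP. Add an uncontrolled path that emits $h$ and ends in a state drawn from $\mu$, and add a chain generating $m$. Consider the initial distribution that starts the path with probability $\alpha$ and the chain otherwise; for empty $h$, starting the path means starting from $\mu$. From it, a stationary policy $\pi$ has law $C[L(\pi,\mu)]$, and $C[q]$ is achievable whenever $q$ is achievable from $\mu$. Countably many attachments can be made at once. Positionality then supplies one stationary $\pi$ such that, for each attached pair $(C,\mu)$,
\begin{equation}\label{eq:attach}
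C[L(\pi,\mu)]\succsim C[q]\quad\text{for all $q$ achievable from $\mu$.}
\end{equation}
We use the determinism of $\pi$ only through the following property.
\begin{itemize}
\item[(F)] If $C[p]\succ C[q]$ for some context $C$, then countably many contexts can be attached to a menu offering $p$ and $q$ so that \eqref{eq:attach} forces $\pi$ to choose $p$ with probability one.
\end{itemize}
For deterministic $\pi$ it suffices to attach $C$ itself.

Define $p\succsim^*q$ to mean that $C[p]\succsim C[q]$ for all contexts $C$. This relation is transitive, implies $p\succsim q$, and is preserved by contexts. It is complete, since otherwise (F) would force both choices at one menu. Let
\[
\mathcal P=\{t(p-q):t>0,\ p\succsim^*q\}.
\]
If $p\succsim^*q$ and $p'\succsim^*q'$, then $\alpha p+(1-\alpha)p'\succsim^*\alpha q+(1-\alpha)p'\succsim^*\alpha q+(1-\alpha)q'$. So $\mathcal P$ is a convex cone. Define $p\sqsupseteq q$ by $p-q\in\mathcal P$. This relation is complete and transitive and satisfies Independence. Note that $p\sqsupset q$ excludes $q\succsim^*p$. It therefore implies both that $p\succsim^*q$ and that $C[p]\succ C[q]$ for some $C$.

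We check the hypotheses of Proposition~\ref{prop:core}. Condition (A) holds because $e\cdot\mathcal P\subseteq\mathcal P$.

For (B), take menus $s_n$ offering $p_n$ and $q_n$, and use (F) to force $p_n$ at each. Given any context $C$, also attach it to the distribution $\mu(s_n)=\alpha_n$. Then \eqref{eq:attach} gives $C[\sum\alpha_np_n]\succsim C[\sum\alpha_nq_n]$. As $C$ was arbitrary, $\sum\alpha_np_n\succsim^*\sum\alpha_nq_n$.

For (C), suppose such a sequence is achievable from $\mu$. Choose contexts with $C_n[p_{n+1}]\succ C_n[p_n]$ and attach them all to $\mu$. The law $p=L(\pi,\mu)$ satisfies $p_n\sqsupset p$ for some $n$. Then $C_n[p_{n+1}]\succ C_n[p_n]\succsim C_n[p]$, contradicting \eqref{eq:attach}.

So $\sqsupseteq$ is represented by an irredundant Markov utility $u$, and (i) holds. For (ii), let $u(p)=u(q)$. Then $p-q=t'(p'-q')$ and $q-p=t''(p''-q'')$, with $p'\succsim^*q'$ and $p''\succsim^*q''$. Put $m=\frac12(q'+q'')$ and fix $\varepsilon\in(0,1)$. Choose $N$ so large that $\alpha=(1-\varepsilon)t'/N\le\varepsilon/2$, and let
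\[
z_k=(1-\varepsilon)\big(q+\tfrac kN(p-q)\big)+\varepsilon m,\qquad0\le k\le N .
\]
For $k<N$ we have $z_k\ge\alpha q'$ as measures, so $z_k=\alpha q'+(1-\alpha)w_k$ for a lottery $w_k$. Then $z_{k+1}=\alpha p'+(1-\alpha)w_k\succsim z_k$. Hence $z_N\succsim z_0$. The same argument with $p''$ and $q''$ gives $z_0\succsim z_N$, which proves (ii).

Under Robustness, (ii) gives $p\approx q$ whenever $u(p)=u(q)$, so $\succsim$ is a coarsening of $u$. Conversely, by Theorem~\ref{thm:fund} and averaging, a deterministic greedy stationary policy maximizes $u$ for every $\mu$. It is then optimal for every coarsening of $u$. \qed

\subsection{Proof of Corollary~\ref{cor:scalar}}\label{apx:scalar}

(a) Sufficiency follows from Example~\ref{ex:fail} and Theorem~\ref{thm:fund}. For necessity, we first verify (F) for randomized policies. Let $j(t)=J(C[tp+(1-t)q])$, which is continuous, and suppose $j(1)>j(0)$. For rational $0\le a<b\le1$, mixing with a suitable point of $[p,q]$ and then applying $C$ gives a context in which choosing $p$ with probability $t$ has value $j(a+t(b-a))$. Attach all these contexts. If $\pi$ chooses $p$ with probability $\lambda$, then $a+\lambda(b-a)$ maximizes $j$ on $[a,b]$. By continuity this holds for all real $0\le a<b\le1$. Using the intervals $[0,\lambda^n]$ gives $j(1)\le j(\lambda)\le j(\lambda^2)\le\cdots$. If $\lambda<1$, this yields $j(1)\le j(0)$, which is false. So (F) holds.

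The preference defined by $J$ is robust. The proof of Theorem~\ref{thm:weak} therefore gives an irredundant Markov utility such that $u(p)\ge_\lex u(q)$ implies $J(p)\ge J(q)$. If $d=0$, then $J$ is constant. Otherwise choose $m^+,m^-$ with $u_0(m^+)>u_0(m^-)$. Whenever $u_0(p)\ge u_0(q)$, we have
\[
J\big((1-\varepsilon)p+\varepsilon m^+\big)\ge J\big((1-\varepsilon)q+\varepsilon m^-\big)\quad\text{for all }\varepsilon\in(0,1).
\]
Letting $\varepsilon\to0$ gives $J(p)\ge J(q)$. So $J$ is a nondecreasing function of $u_0$, and Theorem~\ref{thm:finite}(a) finishes the proof.

(b) Apply (a) to $J(p)=\int f\,dp$, for which optimality from every state implies optimality for every $\mu$. As $J$ and $\Fail_{c,\gamma}$ are both affine, so is the function that relates them. Now evaluate at point masses.

(c) Define $\succsim^*$ as in Appendix~\ref{apx:weak}. Suppose $J(C[p])>J(C[q])$ and $J(C'[q])>J(C'[p])$. These strict inequalities survive when $p$, $q$ and the lotteries in $C,C'$ are cut off at a late time and continued with a fixed event. The menu with both contexts attached is then a finite MDP that violates Positionality. So $\succsim^*$ is complete. It is also transitive, weakly closed, and preserved by contexts.

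The theorem of \citet{herstein1953} states that a complete and transitive relation on a convex set has an affine real representation if its upper and lower sets meet each segment in a closed set, and indifference is preserved under even mixtures with a third point. Let $v$ be such a representation of $\succsim^*$. Then $J$ is a nondecreasing function of $v$, and we may assume $v$ is nonconstant. The range of $v$ is an interval and the sets $\{v\ge v(q)\}$ and $\{v\le v(q)\}$ are weakly closed. So $v$ is weakly continuous, and bounded by compactness.

Since $v(e\cdot p)$ is affine in $p$ and is a nondecreasing function of $v(p)$, it equals $r(e)+\gamma(e)v(p)$ with $\gamma(e)\ge0$. The lotteries $e^n\cdot p$ have a weak limit that does not depend on $p$, so $\gamma(e)<1$. Expanding $v$ by \eqref{eq:split} and letting $n\to\infty$ gives the stated formula. \qed

\subsection{Proof of Theorem~\ref{thm:moments}}\label{apx:moments}

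Let $\ell=1/(1-\beta)$. The range of $G$ is $I=(0,\ell)$.

\begin{lemma}\label{lem:poly}
Let $k\ge1$, let $f:I\to\R$ be bounded, and let $\gamma:(0,1)\to[0,1]$. Suppose that for each $e\in(0,1)$, the function $x\mapsto f(e+\beta x)-\gamma(e)f(x)$ is a polynomial of degree less than $k$. Then $f$ is a polynomial of degree at most $k$.
\end{lemma}

\begin{proof}
For $0<t<\ell/k$, let $a_t(x)$ be the $k$-th forward difference of $f$ with step $t$, defined for $0<x<\ell-kt$. Then
\begin{equation}\label{eq:pexider}
a_{\beta t}(e+\beta x)=\gamma(e)\,a_t(x),
\end{equation}
and $e+\beta x$ ranges over the whole domain of $a_{\beta t}$. In particular, for every $t$ and wherever both sides are defined,
\begin{equation}\label{eq:shift}
\gamma(e+s)\,a_t(x)=\gamma(e)\,a_t(x+s/\beta).
\end{equation}

Fix $t$. We claim that $a_{\beta t}$ is constant. If $\gamma$ or $a_t$ vanishes identically, this follows from \eqref{eq:pexider}. Otherwise fix $x_0$ with $a_t(x_0)\ne0$, and for small $|s|$ put $\chi(s)=a_t(x_0+s/\beta)/a_t(x_0)$. By \eqref{eq:shift}, $\gamma(e+s)=\chi(s)\gamma(e)$ whenever $e,e+s\in(0,1)$. A zero of $\gamma$ would thus spread over all of $(0,1)$. So $\gamma>0$, $\chi>0$, and $\chi(s)\chi(-s)=1$.

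Equation \eqref{eq:shift}, with step $\beta t$ and shift $\beta s$, gives $a_{\beta t}(y+s)=\chi(\beta s)a_{\beta t}(y)$ whenever $y$ and $y+s$ are in the domain. At $y=\frac12+\beta x_0$, equation \eqref{eq:pexider} gives $a_{\beta t}(y+s)=\chi(s)a_{\beta t}(y)\ne0$. Hence $\chi(s)=\chi(\beta s)$. For any $N$ and all sufficiently large $n$,
\[
\chi(s)^N=\chi(\beta^ns)^N=\gamma(\tfrac12+N\beta^ns)/\gamma(\tfrac12)\le1/\gamma(\tfrac12).
\]
So $\chi(s)\le1$ and $\chi(-s)\le1$, and therefore $\chi=1$. Thus $a_{\beta t}$ is invariant under small shifts, which proves the claim.

All differences of $f$ of order $k+1$ with sufficiently small step therefore vanish. So on every sufficiently fine arithmetic progression running across $I$, the function $f$ agrees with a polynomial of degree at most $k$. Lagrange interpolation at $k+1$ well-separated points of the progression bounds the derivative of this polynomial on $I$ in terms of $k$, $\ell$ and $\sup|f|$ alone. Any two points of $I$ lie on such a progression, so $f$ is Lipschitz. The fine dyadic progressions are nested and hence share one polynomial. By continuity $f$ equals it.
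\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
($\Leftarrow$) Put $u_i(p)=\sigma_{i+1}\E_p[G^{i+1}]$. Expanding $(e+\beta G)^{i+1}$ gives (U1) with $\gamma_i(e)=\beta^{i+1}\in(0,1)$. So (U2) and (U3) hold, and Theorem~\ref{thm:main} applies.

($\Rightarrow$) Take an irredundant $u$ from Theorem~\ref{thm:main}. If $p$ and $q$ give $G$ the same law, then both are optimal in $[p,q]$, so $u(p)=u(q)$.

We show by induction that each finite level $u_i$ is the expectation of a polynomial in $G$ of degree exactly $i+1$. By Theorem~\ref{thm:finite}(b), $u_i(p)=\E_p[f(G)]$ for a bounded $f:I\to\R$. By (U1) at point masses and the induction hypothesis, Lemma~\ref{lem:poly} applies with $k=i+1$. So $f$ is a polynomial of degree at most $i+1$. If its degree were smaller, $u_i$ would be an affine function of $u_{<i}$, contrary to irredundancy.

Let $\sigma_{i+1}$ be the sign of the leading coefficient at level $i$. The finite levels then order lotteries exactly as the signed moments do. Finally, suppose $d>\omega$. Then $u_{<\omega}$ determines all moments of the bounded variable $G$, hence its law, hence $u_\omega$. This contradicts irredundancy, so $d\le\omega$.
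\end{proof}

\end{document}
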